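\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\nminp}{n'_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{datamodel}{Data Model}

\begin{document}

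\title{A Short Proof of Exact Community Recovery From Randomized Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rahmani, Beckus, Karimian, and Atia cluster a partially observed stochastic block model by sampling nodes, splitting the sampled adjacency matrix into low rank and sparse parts, and assigning every node by a vote. This article gives one short proof of their exact recovery guarantees for both uniform and inverse-degree sampling. The earlier analysis imports a dual certificate theorem for the convex program. We analyze the program directly, using an elementary comparison that removes absolute values from a randomly signed sum. Apart from textbook inequalities, the only result quoted is a bound on the norm of a random matrix. The proof also needs fewer samples, gives a smaller failure probability, and dispenses with the assumption that a degree-based sketch is itself a block model.
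\end{abstract}

\section{Introduction}

Convex programs can recover the communities of a noisy graph exactly, but they are expensive to solve on large networks. A natural remedy is to solve the program on a small induced subgraph, called a sketch, and then label all nodes by their connections to the sketch.

Rahmani et al.\ \cite{RBKA} developed this approach for the Stochastic Block Model (SBM) with missing observations. Their main recovery guarantee has two versions. The first \cite[Theorem 4]{RBKA} is for Uniform Random Sampling (URS). The second \cite[Theorems 8 and 10]{RBKA} is for Sparsity-based Sampling (SbS), which favors small communities by drawing nodes with probability inversely proportional to degree.

The hard step in both versions is to show that the convex program succeeds on the sketch. In \cite{RBKA} this step is a citation of Chen, Jalali, Sanghavi, and Xu \cite[Theorem 4]{CJSX}, so a complete proof includes the dual certificate construction of that paper. SbS raises a second difficulty, because the sample depends on the edges that are later used for clustering. Here we settle both points with short arguments, leaving the algorithm and its regularization parameter unchanged.

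\subsection{Contributions}

Give each pair of nodes the score $+1$ if its observation agrees with the planted partition, $-1$ if it disagrees, and $0$ if it is unobserved. Our proof rests on two observations about these scores.

First, perturbing the planted solution by $\bD$ raises the $\ell_1$ cost by at least the sum of the $|\Delta_{ij}|$ weighted by the scores. After symmetrization, the absolute values can be deleted. What remains is linear in $\bD$, and is controlled by row averages and one spectral norm. No dual certificate is constructed.

Second, this lower bound and the final vote can only improve when scores increase. The scores therefore need not be independent given the sample. It suffices that they dominate independent scores, which for SbS follows from Bayes' rule.

The outcome is a single statement, Theorem~\ref{thm:main}, that implies both guarantees of \cite{RBKA}. Table~\ref{tab:compare} compares the two analyses.

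\begin{table}
\centering
\caption{\bf The two analyses. Sketch sizes are given up to constants, in units of $1/(\rho\gamma^2)$. Symbols are defined in Section~\ref{sec:model}.}
\label{tab:compare}
\begin{tabular}{|c|c|c|}
\hline
 & \cite{RBKA}, using \cite{CJSX} & This paper\\\hline
Convex program & dual certificate & direct lower bound\\\hline
Law of SbS sketch & assumed to be an SBM & no assumption\\\hline
Sketch size, URS & $f^2\log^2N$ & $f(f+\log N)$\\\hline
Sketch size, SbS & $r^2\eta^2\log^4N$ & $r\eta(r\eta+\log N)$\\\hline
Failure probability & $O(N^{-1})$ & $2N^{-10}$\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Paper organization:}
Section~\ref{sec:background} covers earlier work and the model. Section~\ref{sec:structure} follows the three steps of the algorithm and ends with the main theorem. Section~\ref{sec:consequences} specializes it to the statements of \cite{RBKA}, and Section~\ref{sec:conclusion} is a summary. The appendices contain the proofs.

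\section{Background and Related Work}\label{sec:background}

\subsection{Sampling}

Sketching followed by a vote was later studied for two balanced communities by Mixon and Xie \cite{MX}, and Abdalla and Bandeira \cite{AB} proved their conjecture on the sampling rate. Those papers use a different convex program and sample independently of the edges.

We describe weighted sampling by exponential clocks, a standard device (see \cite{ES}). The sequential coupling that turns conditional probability bounds into stochastic domination is also standard (see \cite{LSS}).

\subsection{Community Detection Algorithms}

The program used on the sketch is that of \cite{CJSX}. Its analysis there passes to an equivalent observation model, derives subgradient conditions for optimality, and builds a certificate with the golfing scheme of Gross \cite{Gross}.

Related programs restrict the entries of the solution to $[0,1]$ \cite{CSX,CX,KOH}. The data term is then linear, which permits a much easier analysis. Our splitting of the noise into cluster averages and a spectral part comes from this line of work, in particular from Chen and Xu \cite{CX}. Monotonicity under helpful changes of the graph is likewise known \cite{FK}, \cite[Lemma 1]{CSX}. However, success with the extra constraints does not imply success without them, and the program in \cite{RBKA} has none.

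We bridge this gap by symmetrization and a special case of the Ledoux--Talagrand contraction principle \cite{LT}, whose short proof we include. These tools have been used to bound the estimation error of nuclear norm methods with absolute or Lipschitz loss by Elsener and van de Geer \cite{EvdG} and by Alquier, Cottet, and Lecu\'e \cite{ACL}. They give exact recovery in our setting because the expected loss grows linearly away from the planted matrix.

\subsection{Limitations of the Existing Analysis}

Theorem 10 of \cite{RBKA} takes as a hypothesis that the sketch follows an SBM. The auxiliary Theorem 9 there supports this hypothesis by estimating the edge densities of an SbS sketch. It does not address independence, and its lower bound on the density fails in general (Remark~\ref{rem:bias}). Also, applying \cite{CJSX} to $N'$ of the $N$ nodes gives a failure term of order $(N')^{-10}$, whereas the theorems of \cite{RBKA} state $N^{-10}$. Our proof uses no result of either paper, and shows that the recovery guarantees hold with the stated probabilities.

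\subsection{Data Model}\label{sec:model}

\begin{datamodel}\label{model}
There are $N\ge2$ nodes, divided into clusters $\calC_1,\dots,\calC_r$ of sizes $n_1,\dots,n_r$. A pair of distinct nodes is joined with probability $p$ if they share a cluster and $q$ otherwise, and is observed with probability $\rho>0$. All these choices are independent. The diagonal of the adjacency matrix $\bA$ is observed and equal to one. We assume $\gamma:=1-2\max\{1-p,q\}>0$.
\end{datamodel}

In particular, $p>1/2$. Let $L_{ij}=1$ if $i$ and $j$ share a cluster, and $L_{ij}=0$ otherwise. Set $\nmin=\min_kn_k$ and
\[
f=\frac{N}{\nmin},\qquad \eta=1+\frac qp(f-1).
\]
In degrees and votes, unobserved entries count as zeros. The degree $\|\ba_j\|_0$ of node $j$ includes the diagonal entry.

\subsection{Notation and Tools}

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\ip{\cdot}{\cdot}$ for the trace inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the absolute value $|\bM|$, and inequalities between matrices are all entrywise.

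The Chernoff bound states that a sum $Y$ of independent indicators with $\bbE Y=m$ satisfies
\begin{equation}\label{eq:chernoff}
\bbP(|Y-m|\ge\delta m)\le2e^{-\delta^2m/3},\qquad 0<\delta\le1.
\end{equation}
We also use the following case of \cite[Corollary 3.12]{BvH}. Let $\bR$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, symmetrically distributed, bounded by $2$ in absolute value, and of variance at most $v$. Then, for an absolute constant $c_0>0$ and all $t\ge0$,
\begin{equation}\label{eq:norm}
\bbP\big(\|\bR\|\ge3\sqrt{nv}+t\big)\le ne^{-c_0t^2}.
\end{equation}

\section{Structure of the Proof}\label{sec:structure}

The procedure under study is Algorithm 1 of \cite{RBKA}.
\begin{enumerate}
\item Draw a set $\calI$ of $N'\le N$ nodes one at a time without replacement. Each draw is uniform over the remaining nodes (URS), or has probabilities proportional to $1/\|\ba_j\|_0$ (SbS). Let $\bA'$ be the restriction of $\bA$ to $\calI\times\calI$.
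\item Put $\lambda=1/(32\sqrt{N'\bar\rho})$, where $\bar\rho$ is the fraction of pairs observed in the graph. Solve
\begin{equation}\label{eq:program}
\begin{aligned}
\min_{\bM,\bS}\quad&\lambda\|\bS\|_1+\|\bM\|_*\\
\text{s.t.}\quad&\bM+\bS=\bA'\ \text{on observed entries},
\end{aligned}
\end{equation}
and read the sketch clusters from the blocks of $\bM$.
\item Assign each node to the sketch cluster in which its neighbors form the largest fraction.
\end{enumerate}
The algorithm \emph{succeeds} if it returns the planted partition. Write $\calI_k=\calI\cap\calC_k$ and $\nminp=\min_k|\calI_k|$, and let $\bL'$ be the restriction of $\bL$ to $\calI\times\calI$.

Throughout, $K$ is a sufficiently large absolute constant, and $b$ is a target size for the sketch clusters satisfying
\begin{equation}\label{eq:b}
b\ge K\max\left\{\sqrt{\frac{N'}{\rho\gamma^2}}\,,\ \frac{\log N}{\rho\gamma^2}\right\}.
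\end{equation}
The four lemmas below also assume $b\le\nmin$, which forces $N\ge K/2$. An event is \emph{negligible} if its probability is at most $cN^{-11}$, for an absolute constant $c$ independent of $K$. For large $K$ this is at most $N^{-10}$.

\subsection{Node Sampling}

The first lemma says that every cluster is well represented. Put $h=f$ for URS and $h=r\eta$ for SbS.

\begin{lemma}[Sample size]\label{lem:size}
If $\nmin\ge2b$ and $N'\ge16hb$, then the event $\nminp<b$ is negligible.
\end{lemma}

Next, define the score matrix $\bX$ by $X_{ij}=0$ on unobserved entries, $X_{ij}=1$ on observed entries with $A_{ij}=L_{ij}$, and $X_{ij}=-1$ elsewhere. We compare it with a symmetric $N\times N$ matrix $\bZ$ whose entries on and above the diagonal are independent, take values in $\{-1,0,1\}$, and satisfy
\[
\bbP(Z_{ij}=\pm1)=\pi_\pm:=\frac\rho2\pm\frac{\rho\gamma}4.
\]

\begin{lemma}[Domination]\label{lem:dom}
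For URS and for SbS, the graph and the sample can be coupled with $\bZ$ and a random set $\calJ$ independent of $\bZ$ so that, outside a negligible event, $\calI=\calJ$ and $\bX\ge\bZ$.
\end{lemma}

\subsection{Robust Subgraph Clustering}

By Lemma~\ref{lem:dom}, the sample can now be treated as fixed. The next lemma takes the place of \cite[Theorem 4]{CJSX}.

\begin{lemma}[Decomposition]\label{lem:decomp}
Fix $\calI$ with $\nminp\ge b$. Outside a negligible event determined by $\bZ$, the following holds. Whenever $\bX\ge\bZ$ and $\rho/2\le\bar\rho\le2\rho$, the program \eqref{eq:program} has a unique solution, and this solution has $\bM=\bL'$.
\end{lemma}

\subsection{Full Data Clustering}

The vote requires no further condition.

\begin{lemma}[Voting]\label{lem:vote}
Fix $\calI$ with $\nminp\ge b$. Outside a negligible event determined by $\bZ$, Step 3 applied to $\calI_1,\dots,\calI_r$ labels all nodes correctly whenever $\bX\ge\bZ$.
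\end{lemma}

The four lemmas combine to give the main result.

\begin{theorem}[Exact recovery]\label{thm:main}
There is an absolute constant $K$ such that the following hold under Data Model~\ref{model}, for URS and for SbS, and for every $b$ satisfying \eqref{eq:b}.
\begin{enumerate}
\item[(i)] The probability that $\nminp\ge b$ and the algorithm fails is at most $N^{-10}$.
\item[(ii)] If $\nmin\ge2b$ and $16hb\le N'\le N$, then with probability at least $1-2N^{-10}$ we have $\nminp\ge b$ and the algorithm succeeds.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $N'=\lceil256K^2h(h+\log N)/(\rho\gamma^2)\rceil$, assuming this is at most $N$, and take equality in \eqref{eq:b}. Then $N'\ge16hb$, which gives the sketch sizes in Table~\ref{tab:compare}. For URS the condition $\nmin\ge2b$ is automatic. For SbS it holds once $\nmin$ exceeds a constant multiple of $(r\eta+\log N)/(\rho\gamma^2)$.
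\end{remark}

\section{Guarantees for the Two Sampling Methods}\label{sec:consequences}

We now recover the statements of \cite{RBKA}. As in that paper, they involve an absolute constant $C$, taken sufficiently large.

\subsection{Uniform Random Sampling}

\begin{corollary}[URS]\label{cor:urs}
Let $\zeta=C\log^2N/(\rho\gamma^2)$. If $4f^2\zeta\le N'\le N$, then the algorithm with URS succeeds with probability at least $1-2N^{-10}$.
\end{corollary}

This contains \cite[Theorem 4]{RBKA}, which assumes these two inequalities, among others, and concludes success with probability at least $1-cN^{-10}-3N^{-1}$.

\subsection{Sparsity-based Sampling}

The SbS results are phrased in terms of a balance factor $g'$ and nominal sketch parameters $\rho',\gamma'>0$. We allow any values with
\begin{equation}\label{eq:nominal}
g'\ge2\eta,\qquad \rho'(\gamma')^2\le4\rho\gamma^2.
\end{equation}
Appendix~\ref{app:main} verifies \eqref{eq:nominal} for the values in \cite[Theorem 10]{RBKA}. Put
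\[
\zeta'=\frac{C\log^2N}{\rho'(\gamma')^2},\qquad
b_0=\frac{\sqrt{CN'}\log N'}{\sqrt{\rho'}\,\gamma'}.
\]

\begin{corollary}[SbS]\label{cor:sbs}
Run the algorithm with SbS and $N'\le N$.
\begin{enumerate}
\item[(a)] If $N'\ge16p\,rg'\log(2rN)\log N/(\rho\gamma^2)$, then the probability that $\nminp\ge b_0$ and the algorithm fails is at most $N^{-10}$.
\item[(b)] If $(rg')^2\zeta'\log^2N\le N'\le\nmin^2/(4\zeta')$, then with probability at least $1-2N^{-10}$ we have $\nminp\ge b_0$ and the algorithm succeeds.
\end{enumerate}
\end{corollary}

Part (a) contains \cite[Theorem 10]{RBKA}, in which the sampler is SbS, as in its proof. That theorem assumes $\nminp\ge b_0$, a slightly stronger lower bound on $N'$, and an SBM law for the sketch. It concludes success with probability at least $1-cN^{-10}-2N^{-1}$. Part (b) gives the cluster size guarantee of \cite[Theorem 8]{RBKA}, and shows that the conditions of that theorem already imply exact recovery.

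\begin{remark}\label{rem:bias}
We do not reprove the density estimate \cite[Theorem 9]{RBKA}, which is false as stated. Take one cluster, $N\ge3$, $N'=2$, $\rho=1$, $q=0$, and $p=1-\delta$. The estimate says that the sampled pair is a non-edge with probability at most $\delta+2N\delta^N$. If exactly one edge is missing, its endpoints have the largest weights, so SbS selects them with some probability $\theta_N>1/\binom N2$. The true probability is therefore $\binom N2\theta_N\delta+O(\delta^2)$, which exceeds the claimed bound as $\delta\to0$ with $N$ fixed. Lemma~\ref{lem:dom} supplies what recovery needs instead.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both recovery guarantees of \cite{RBKA} follow from a comparison of the observed scores with independent ones. Deleting absolute values makes the unconstrained program nearly as easy to analyze as its box-constrained relatives, and monotonicity absorbs the dependence created by degree-based sampling. We have not treated the third sampler of \cite{RBKA}, spatial random sampling, for which that paper gives no recovery theorem.

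\appendices

\section{Proofs for Node Sampling}

We first describe both samplers in the same way. For URS, set $d_j=1$ for all $j$. For SbS, let $\mu_k=\rho[pn_k+q(N-n_k)]$, so that
\begin{equation}\label{eq:mu}
\frac{K\log N}{2\gamma^2}\le\rho pn_k\le\mu_k\le\eta\rho pn_k .
\end{equation}
For $j\in\calC_k$, let $d_j$ be the point of $[\mu_k/2,2\mu_k]$ nearest to $\|\ba_j\|_0$. This degree is a sum of independent indicators with mean in $[\mu_k,\mu_k+1]$. By \eqref{eq:chernoff} and \eqref{eq:mu}, $d_j=\|\ba_j\|_0$ for all $j$ outside a negligible event.

Let $E_1,\dots,E_N$ be standard exponential variables, independent of each other and of the graph. Put $T_j=d_jE_j$, and let $\calJ$ index the $N'$ smallest $T_j$. By memorylessness, listing the nodes in increasing order of $T_j$ is sampling without replacement with weights $1/d_j$. For URS we take $\calI=\calJ$. For SbS we generate $\calI$ from the same $E_j$ and the true degrees. In both cases $\calI=\calJ$ outside a negligible event.

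\begin{proof}[Proof of Lemma~\ref{lem:size}]
Fix the graph and a cluster $\calC_k$. While fewer than $b\le n_k/2$ of its nodes have entered $\calJ$, the next draw lies in $\calC_k$ with probability at least $1/(2f)$ for URS, and at least
\[
\frac{(n_k/2)/(2\mu_k)}{\sum_\ell 2n_\ell/\mu_\ell}\ge\frac1{8r\eta}
\]
for SbS, by \eqref{eq:mu}. Since $N'/(8h)\ge2b$, \eqref{eq:chernoff} gives
\[
\bbP(|\calJ\cap\calC_k|<b)\le\bbP\big(\mathrm{Bin}(N',\tfrac1{8h})<b\big)\le2e^{-b/6}.
\]
Sum over $k$ and use $b\ge K\log N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
The scores $X_{ij}$, $i<j$, are independent, with
\[
\bbP(X_{ij}=1)\ge\tfrac\rho2(1+\gamma),\quad
\bbP(X_{ij}=-1)\le\tfrac\rho2(1-\gamma).
\]
For URS they are also independent of the sample, and the lemma follows.

For SbS, we condition on $T=(T_1,\dots,T_N)$. Call $T$ good if $T_j\le24\mu_k\log N$ for all $k$ and $j\in\calC_k$. This fails with probability at most $\bbP(\max_jE_j>12\log N)\le N^{-11}$. Given the graph, $T$ has density $\prod_jd_j^{-1}e^{-T_j/d_j}$. For good $T$, $j\in\calC_k$, and $d\ge\mu_k/2$, \eqref{eq:mu} gives
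\[
\left|\frac{\partial}{\partial d}\log\frac{e^{-T_j/d}}{d}\right|
=\frac{|T_j/d-1|}{d}\le\frac{96\log N}{\mu_k}\le\frac\gamma8 .
\]
Changing $X_{ij}$ moves only $d_i$ and $d_j$, each by at most one, so it changes the density by a factor of at most $e^{\gamma/4}$. By Bayes' rule, conditionally on a good $T$ and on the scores of all other pairs,
\begin{align*}
\bbP(X_{ij}=1\mid\cdot\,)&\ge e^{-\gamma/4}\tfrac\rho2(1+\gamma)\ge\pi_+,\\
\bbP(X_{ij}=-1\mid\cdot\,)&\le e^{\gamma/4}\tfrac\rho2(1-\gamma)\le\pi_-.
\end{align*}
By averaging, the same bounds hold given $T$ and any subset of the other scores.

Given a good $T$, reveal the pairs in turn, generating $X_{ij}$ and $Z_{ij}$ by their quantile functions from one fresh uniform variable. Then $X_{ij}\ge Z_{ij}$. Draw the diagonal of $\bZ$ independently, noting that $X_{ii}=1$. If $T$ is not good, draw all of $\bZ$ independently. Now $\bZ$ has its prescribed law for every value of $T$, so it is independent of $T$, and hence of $\calJ$.
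\end{proof}

\section{Proofs for Decomposition and Voting}

Call $\bZ$ \emph{regular} if, for every node $j$, cluster $k$, and choice of sign, the fraction of $i\in\calI_k$ with $Z_{ij}=\pm1$ is within $\rho\gamma/100$ of $\pi_\pm$. We have $\rho/4\le\pi_\pm\le\rho$ and $\rho\gamma^2|\calI_k|\ge K\log N$. Thus \eqref{eq:chernoff} with $\delta=\gamma/100$, summed over at most $2N^2$ cases, yields
\begin{equation}\label{eq:regular}
\bbP(\bZ\text{ is not regular})\le N^{-12}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Restrict all matrices to $\calI\times\calI$, and put $\sigma=\sqrt{N'\rho}$. Eliminating $\bS$ turns \eqref{eq:program} into the minimization of
\[
F(\bM)=\sum_{(i,j)\text{ observed}}|A_{ij}-M_{ij}|+\lambda^{-1}\|\bM\|_*,
\]
where $20\sigma\le\lambda^{-1}\le46\sigma$. Let $\bP$ be the orthogonal projection onto the range of $\bL'$, and let $\bQ=\mathbf I-\bP$. The entries of $\bP$ are $1/|\calI_k|$ on $\calI_k\times\calI_k$ and zero elsewhere.

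\emph{1) A lower bound on the objective.}
Move from $\bL'$ to $\bL'+\bD$. The cost of an agreeing entry rises by $|\Delta_{ij}|$, and that of a disagreeing entry falls by at most $|\Delta_{ij}|$. So the first term of $F$ rises by at least $\ip{\bX}{|\bD|}\ge\ip{\bZ}{|\bD|}$.

For the second term, $\bP\bM\bP+\bQ\bM\bQ$ is the average of $\bM$ and its conjugate by the orthogonal matrix $\bP-\bQ$. Hence $\|\bM\|_*\ge\tr(\bP\bM\bP)+\|\bQ\bM\bQ\|_*$. As $\tr\bL'=\|\bL'\|_*$ and $\|\bP\|_\infty\le1/b$, this gives
\[
\|\bL'+\bD\|_*-\|\bL'\|_*\ge\|\bQ\bD\bQ\|_*-\|\bD\|_1/b .
\]
Now $\bbE Z_{ij}=\rho\gamma/2$, and $\lambda^{-1}/b\le\rho\gamma/4$ by \eqref{eq:b}. Therefore
\begin{equation}\label{eq:lower}
F(\bL'+\bD)-F(\bL')\ge\nu(\bD)-\ip{\bbE\bZ-\bZ}{|\bD|},
\end{equation}
where $\nu$ is the norm
\[
\nu(\bD)=\tfrac14\rho\gamma\|\bD\|_1+20\sigma\|\bQ\bD\bQ\|_* .
\]
With suprema over symmetric $\bD$ satisfying $\nu(\bD)\le1$, define
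\[
G(\bW)=\sup\,\ip{\bW}{|\bD|},\qquad H(\bW)=\sup\,\ip{\bW}{\bD}.
\]

It suffices to show that $G(\bbE\bZ-\bZ)<1$ outside a negligible event. Indeed, \eqref{eq:lower} then makes $\bL'$ the only minimizer among symmetric matrices. Let $\bM$ be any minimizer. Both terms of $F$ are convex and invariant under transposition, so $(\bM+\bM^T)/2=\bL'$, and each term has the same value at $\bM$ as at $\bL'$. Thus $\|\bM\|_*=\tr\bL'=\tr\bM$. This forces $\bM$ to be symmetric positive semidefinite, so $\bM=\bL'$.

\emph{2) Deleting the absolute values.}
Any bounded functions $u,v$ on a common set satisfy
\begin{align*}
\sup(u+|v|)&=\max\{\sup(u+v),\,\sup(u-v)\},\\
\sup(u-|v|)&\le\min\{\sup(u+v),\,\sup(u-v)\}.
\end{align*}
So, for a uniform random sign $\varepsilon$ and any nondecreasing $\Psi$,
\begin{equation}\label{eq:contract}
\bbE\Psi\big(\sup(u+\varepsilon|v|)\big)\le\bbE\Psi\big(\sup(u+\varepsilon v)\big).
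\end{equation}
Let $\bR=\widetilde\bZ-\bZ$, where $\widetilde\bZ$ is an independent copy of $\bZ$. We may write $R_{ij}=\varepsilon_{ij}|R_{ij}|$ for $i\le j$, with uniform signs independent of each other and of $|\bR|$. Apply \eqref{eq:contract} to one sign at a time, conditioning on everything else. Each application replaces one $|\Delta_{ij}|$ by $\Delta_{ij}$, so $\bbE\Psi(G(\bR))\le\bbE\Psi(H(\bR))$.

Take $\Psi(t)=\max\{2t-1,0\}$. Then $\Psi\circ G$ is convex, and Jensen's inequality in $\widetilde\bZ$ gives
\begin{align}
\bbP\big(G(\bbE\bZ-\bZ)\ge1\big)
&\le\bbE\Psi\big(G(\bbE\bZ-\bZ)\big)\nonumber\\
&\le\bbE\Psi(G(\bR))\le\bbE\Psi(H(\bR))\nonumber\\
&\le2N\,\bbP\big(H(\bR)>\tfrac12\big).\label{eq:transfer}
\end{align}
The last step uses $H(\bR)\le8/(\rho\gamma)\le N$, which holds because $\|\bR\|_\infty\le2$ and $N\ge b$.

\emph{3) The linear bound.}
We have $\bR-\bQ\bR\bQ=\bP\bR+\bR\bP-\bP\bR\bP$. Since $\bR$ is symmetric and multiplication by $\bP$ takes averages,
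\[
\ip{\bR}{\bD}\le3\|\bP\bR\|_\infty\|\bD\|_1+\|\bR\|\,\|\bQ\bD\bQ\|_* .
\]
If $\bZ$ and $\widetilde\bZ$ are regular, then $\|\bP\bR\|_\infty\le\rho\gamma/25$. Since $\sigma^2\ge K\log N$, \eqref{eq:norm} with $v=2\rho$ and $t=5\sigma$ gives $\|\bR\|\le10\sigma$, except with probability at most $N^{-12}$. When both bounds hold, $\ip{\bR}{\bD}\le\nu(\bD)/2$ for all $\bD$. By \eqref{eq:regular}, the right side of \eqref{eq:transfer} is therefore at most $6N^{-11}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Let $\bZ$ be regular and $\bX\ge\bZ$. Within its own cluster, node $j$ has an observed edge to every $i$ with $Z_{ij}=1$. In another cluster, it has an observed edge to $i$ only if $Z_{ij}=-1$. Its fraction of neighbors is thus above $\rho/2$ in the correct sketch cluster, and below $\rho/2$ in all others.
\end{proof}

\section{Proofs of the Recovery Guarantees}\label{app:main}

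\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $b\le\min\{\nmin,N'\}$, since otherwise the event in (i) is empty and (ii) does not apply. By Lemma~\ref{lem:dom} and \eqref{eq:chernoff}, outside a negligible event we have $\calI=\calJ$, $\bX\ge\bZ$, and $\rho/2\le\bar\rho\le2\rho$.\footnote{The same holds if $\bar\rho$ is computed from the sketch. By the Bayes step in Lemma~\ref{lem:dom}, given a good $T$ the number of observed sketch pairs lies stochastically between binomials with success probabilities $e^{-1/4}\rho$ and $\min\{1,e^{1/4}\rho\}$. Apply \eqref{eq:chernoff} with $\delta=1/3$.}
Conditioning on $\calJ$ leaves the law of $\bZ$ unchanged, so Lemmas~\ref{lem:decomp} and~\ref{lem:vote} apply to each value of $\calJ$ with at least $b$ nodes in every cluster. This proves (i). Adding Lemma~\ref{lem:size} proves (ii).
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:urs} and~\ref{cor:sbs}]
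Put $s=1/(\rho\gamma^2)$. Each of the three hypotheses implies $N'\ge s\log^2N$, so \eqref{eq:b} reduces to $b\ge K\sqrt{sN'}$.

For Corollary~\ref{cor:urs}, take $b=K\sqrt{sN'}$. For large $C$ we have $N'\ge256K^2f^2s$, that is, $N'\ge16fb$. Then $\nmin=N/f\ge16b$, and Theorem~\ref{thm:main}(ii) applies.

In Corollary~\ref{cor:sbs}(a), $N'\ge16s\log^2N>e$. Hence $b_0\ge\frac12\sqrt{CsN'}$, and Theorem~\ref{thm:main}(i) applies with $b=b_0$.

In Corollary~\ref{cor:sbs}(b), take $b=\sqrt{\zeta'N'}\ge\max\{b_0,K\sqrt{sN'}\}$. The hypotheses say that $\nmin\ge2b$ and $N'\ge rg'b\log N$. For large $C$, the bound $N\ge\zeta'\ge\frac C4\log^2N$ forces $\log N\ge8$. So $N'\ge16r\eta b$, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

Finally, we verify \eqref{eq:nominal} for the parameters of \cite[Theorem 10]{RBKA}. There $g'=2\eta(1+\beta)/(1-\beta)$ with $0<\beta<1$, so $g'\ge2\eta$. The other parameters are $\rho'=\rho(1-\epsilon_2)^2$ and $\gamma'=1-2\max\{1-p',q'\}$, where $(p',q')=(1-\epsilon_1)^2(p,q)$ and
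\[
\epsilon_1=N[(1-\rho p)(1-\rho q)]^{\nmin},\qquad \epsilon_2=N(1-\rho)^N .
\]
That theorem assumes $\nmin\ge16p\log(rN^2)/(\rho\gamma^2)$, whence
\[
\epsilon_1,\epsilon_2\le Ne^{-\rho p\nmin}\le N^{1-8/\gamma^2}\le2^{-7/\gamma^2}\le\gamma/7 .
\]
Thus $0<\rho'\le\rho$ and $|\gamma'-\gamma|\le4\epsilon_1<\gamma$, as required.

\end{document}
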